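\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\E}{\mathbb{E}}

\title{Common Demands in Secretive Coded Caching: The Average Rate and a Threshold at Cache Size Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In secretive coded caching, each of $K$ users with a cache of size $M$ must decode the file it demands and learn nothing about the other $N-1$ files, whatever the demands are. We study how far common demands can lower the rate under this constraint. For i.i.d.\ demands with any known popularity distribution, and for any known number of requests per file, we determine the optimal average rate up to an absolute constant factor. The result covers all $N,K\geq2$ and $M\geq1$, and all linear or nonlinear schemes. Its one exception is an additive $\ln K$ in the upper bound when $|M-2|<1/2$ and one file has popularity above $1-(\ln K)/K$. The rate has a threshold at $M=2$ that is absent without secrecy. For Zipf demands with fixed exponent $\alpha>1$, fixed $M$ and $N\geq K\to\infty$, it is $(2-M)K+o(K)$ for $M<2$, $\Theta(K^{\alpha/(2\alpha-1)})$ for $M=2$, and $\Theta(K^{1/\alpha})$ for $M>2$.
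\end{abstract}

\section{Introduction}
\label{sec1}
In the coded caching network of \cite{MaN}, a server with $N$ files broadcasts to $K$ users, each of which has filled a cache of $M$ files before the demands are known. Users often ask for the same files, and without secrecy the resulting savings are well understood. The exact rate for uncoded placement and uniform demands was found in \cite{YMA}. Nonuniform popularity was studied in \cite{NiM,JTLC}, and the average rate for arbitrary popularity was determined within a constant factor in \cite{ZLW}.

Secretive coded caching \cite{RPKP} also requires that no user learns anything about the files it did not demand. The scheme of \cite{RPKP} has the same rate for all demands, of order $1+\rho$, where
\[
\rho=\min\{K,\,N/(M-1)\}.
\]
For the worst-case rate, a factor of 16 was proved in \cite{RPKP} over a range of cache sizes. Fang, Liu and Kang have since found the end points of the tradeoff \cite{FLK1}, the exact tradeoff for three users \cite{FLK2}, and the order of the rate for all parameters when the demands are private too \cite{FLK3}. Hari Hara Suthan, Chugh and Krishnan \cite{HCK} asked whether common demands can reduce the \emph{average} rate. They proposed omitting some keys and transmissions of \cite{RPKP}. We know of no published characterization of the average rate under secrecy.

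In this work we give one. Let $a_1\geq\dots\geq a_N$ be the expected numbers of requests for the files, and let $\beta$ be the probability that the demands are not all equal. Define
\begin{equation}
\label{eq:psi}
\Psi=\inf_{\eta\geq(2-M)^+}\Big[1+\eta\beta\rho+\sum_{i=2}^N\min\Big\{a_i,\frac{1}{M-2+\eta}\Big\}\Big].
\end{equation}
Suppose the demands are i.i.d.\ with a known distribution, or that the number of requests for each file is known. We prove that the optimal average rate lies between $10^{-4}\Psi$ and $10\Psi$ (Theorem~\ref{thm:main}). For i.i.d.\ demands with both $|M-2|<1/2$ and $K-a_1<\ln K$, the upper bound we prove is $10\Psi+\ln K$. There are three regimes.
\begin{itemize}
\item For fixed $M<2$, common demands save only a constant factor unless all users agree. Every other demand vector, averaged over permutations of the users, needs a rate of order $1+\rho$. This is so even when $K-1$ users want the same file.
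\item For fixed $M>2$, secrecy costs only a constant factor and an additive constant, both depending on $M$.
\item At $M=2$ there is a different scaling law. For instance, if $N\geq K$ and the users form $m\geq2$ equal groups, the optimal rate is $\Theta(\sqrt{mK})$.
\end{itemize}

The main new step is a converse that depends on the whole demand profile (Theorem~\ref{thm:profile}). It shows that the memory available for separating the groups of users is governed by $M-2$, rather than by $M-1$ as in the worst case. The matching scheme combines known parts: the scheme of \cite{RPKP}, the split into popular and rare files used in \cite{JTLC,ZLW}, and polynomial revocation \cite{NaP}.

Section~\ref{sec2} gives the model and the idea behind the result. Section~\ref{sec3} proves the lower bounds. Section~\ref{sec4} presents the scheme, the main theorem and its consequences.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $1/0=\infty$. A set in a subscript denotes a tuple, as in $Z_A=(Z_k:k\in A)$. Entropies are measured in units of the file size. Throughout, $N,K\geq2$, $M\geq1$ and $n=\min\{N,K\}$.

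\section{Secretive Coded Caching}
\label{sec2}
The files $W_1,\dots,W_N$ are independent and uniform on $[2^F]$. From the files and its private randomness, the server forms caches $Z_1,\dots,Z_K$ of at most $MF$ bits each. A demand vector $\bd\in[N]^K$ is then announced to everyone, and the server broadcasts a message $X_{\bd}$ of $R_{\bd}F$ bits. The scheme is \emph{secretive} if, for every $\bd\in[N]^K$ and every $k\in[K]$,
\begin{equation}
\label{eq:sec}
H(W_{d_k}|X_{\bd},Z_k)=0,\quad I(\bW_{[N]\setminus d_k};X_{\bd},Z_k)=0.
\end{equation}

\begin{definition}[Demand profile]
Let $N_e(\bd)$ be the number of different files in $\bd$. We call $\bd$ \emph{mixed} if $N_e(\bd)\geq2$. The \emph{profile} $\bnu(\bd)=(\nu_1,\dots,\nu_N)$ lists the numbers of requests for the files in nonincreasing order. For any nonincreasing vector $\bnu$ and $\sigma\geq0$, let
\[
\Gamma_{\bnu}(\sigma)=\sum_{i=2}^N\min\{\nu_i,1/\sigma\}.
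\]
\end{definition}

We consider two models for the demands.
\begin{itemize}
\item[(P)] The $d_k$ are i.i.d.\ with distribution $p_1\geq\dots\geq p_N$. Here $a_i=Kp_i$ and $\beta=1-\sum_ip_i^K$.
\item[(T)] Integers $a_1\geq\dots\geq a_N\geq0$ with sum $K$ and $a_2\geq1$ are given. The vector $\bd$ is uniform among those in which exactly $a_i$ users demand file $i$. Here $\beta=1$.
\end{itemize}
In both models we put $\lambda=K-a_1$. A scheme may be designed for the given model, but it must satisfy \eqref{eq:sec} for all demand vectors. Its average rate is $R_{avg}=\E R_{\bd}$. We write $R^*$ for the infimum of $R_{avg}$ over all file sizes and all secretive schemes with cache size $M$.

We recall the scheme of \cite{RPKP}, called $SCC_{keys}$ in \cite{HCK}. A linear secret sharing scheme turns file $i$ into jointly uniform shares $S_i^A$, one for each $t$-subset $A$ of users. User $k$ stores the shares with $k\in A$, which reveal nothing about the file. Each $(t+1)$-subset $\mathcal A$ has an independent key $T_{\mathcal A}$, stored by its members, and the server sends $T_{\mathcal A}+\sum_{k\in\mathcal A}S_{d_k}^{\mathcal A\setminus k}$. By \cite{RPKP}, for a library of $m$ files and $0\leq t\leq K-1$, cache size $1+mt/(K-t)$ suffices for a secretive scheme of rate $K/(t+1)$. Taking $t=\lfloor K\sigma/(m+\sigma)\rfloor$ gives the form that we use.

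\begin{lemma}[\cite{RPKP}]
\label{lem:rpkp}
For $m\geq2$ files and $\sigma\geq0$, there is a secretive scheme with cache size $1+\sigma$ whose rate is at most $\min\{K,1+m/\sigma\}$ for every demand vector.
\end{lemma}

If $\bd$ is not mixed, any secretive scheme may instead send the demanded file in the clear, since every user would decode it anyway. Running two secretive schemes independently on disjoint parts of the files also preserves \eqref{eq:sec}.

\subsection{Intuition behind this work}
The scheme of \cite{HCK} is designed so that no user can decode an additional share of another file. That property is weaker than \eqref{eq:sec}, so we cannot use that scheme here.

\begin{example}
Let $N=K=4$, $t=2$ and $\bd=(1,2,3,4)$. The scheme of \cite{HCK} uses no keys for this demand, and user 1 hears $S_2^{34}+S_3^{24}+S_4^{23}$. This sum is uniform given $Z_1$. However, a file and three of its shares determine the other three shares, so the sum is a function of $(Z_1,W_2,W_3,W_4)$. It therefore leaks $F/3$ bits about $(W_2,W_3,W_4)$.
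\end{example}

Under \eqref{eq:sec}, a cache has two tasks. To be ready for distinct demands, it must hold one file's worth of information that the other caches do not have. To benefit from a common demand, it must hold one file's worth of key that is correlated with a short broadcast, and hence with many other caches. For $M<2$ these two parts do not fit.

At $M=2$ they fit exactly, but no room is left for shares. Shares are what allow one short broadcast to give different files to different large groups. Room for them can be made by delivering a fraction of order $\eta$ of each file without exploiting common demands. This frees memory $\eta$ at a rate cost of order $\eta\rho$, which is the tradeoff in \eqref{eq:psi}. The next section shows that every scheme is subject to it.

\section{Necessary Conditions for Savings from Common Demands}
\label{sec3}
Given a scheme, run $K!$ independent copies of it on separate parts of longer files, one copy for each permutation of the users. This leaves $M$ and $R_{avg}$ unchanged. In the new scheme, $R_{\bd}$ is invariant under permutations of the users, and $H(Z_A)$ depends only on $|A|$. \emph{Throughout this section the scheme is secretive and symmetric in this sense.} In particular,
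\[
h_j=H(Z_j|Z_{[j-1]})
\]
is nonincreasing in $j$. We begin with some elementary facts. Part (ii) has a counterpart in \cite[Lemmas 1 and 2]{FLK3}.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(i)] $R_{\bd}\geq1$ for every $\bd$.
\item[(ii)] If $\bd$ is mixed, then $X_{\bd}$ is independent of $\bW_{[N]}$, and $H(Z_k|X_{\bd},W_{d_k})\leq M-1$ for every $k$.
\item[(iii)] $H(Z_A)\geq|A|$ whenever $|A|\leq n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Secrecy under a demand vector in which user $k$ asks for another file shows that $Z_k$ is independent of $W_{d_k}$. Hence $R_{\bd}\geq H(W_{d_k}|Z_k)=1$.

(ii) Some user does not demand $W_{d_k}$, so $I(W_{d_k};X_{\bd})=0$. Condition \eqref{eq:sec} at user $k$ gives $I(\bW_{[N]\setminus d_k};X_{\bd},W_{d_k})=0$. The chain rule now gives the independence. Also,
\[
M\geq H(Z_k|X_{\bd})=1+H(Z_k|X_{\bd},W_{d_k}).
\]

(iii) Choose a mixed $\bd$ in which the users of $A$ demand different files. These $|A|$ files are independent of $X_{\bd}$ and are determined by $(X_{\bd},Z_A)$.
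\end{IEEEproof}

The next lemma adapts the cut-set arguments of \cite{MaN,NiM,ZLW}. It uses secrecy only through the bound $R_{\bd}\geq1$.

\begin{lemma}
\label{lem:cut}
\begin{enumerate}
\item[(i)] $N_e(\bd)\leq3\lceil2M\rceil R_{\bd}$ for every $\bd$.
\item[(ii)] In both models, $\sum_{i=1}^N\min\{a_i,1/M\}\leq48R_{avg}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $\ell=\lceil2M\rceil$ and $s=\lfloor N_e(\bd)/\ell\rfloor$. There are $\ell$ permutations of $\bd$ under which the first $s$ users demand $s\ell$ different files in total. Thus $s\ell\leq sM+\ell R_{\bd}$, and so $s\leq2R_{\bd}$. It follows that $N_e(\bd)\leq\ell(s+1)\leq3\ell R_{\bd}$.

(ii) In model (T) the sum equals $N_e(\bd)/M$, and (i) applies. In model (P), let $\ell=\lceil11M\rceil\leq12M$, $q_i=\min\{a_i,1/\ell\}$ and $Q=\sum_iq_i$. It is enough to show that $R_{avg}\geq Q/4$. Since $R_{avg}\geq1$, we may assume $Q\geq4$.

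Draw $\ell$ independent demand vectors, and mark each request for file $i$ independently with probability $q_i/a_i$. The expected number of files with a marked request is at least
\[
\sum_i(1-e^{-\ell q_i})\geq(1-1/e)\ell Q.
\]
The number $J$ of marked requests in one vector is binomial with mean $Q$. Let $s=\lceil2Q\rceil\leq9Q/4$. Since $(x-s)^+\leq x^2/(4s)$ for all $x$,
\[
\E(J-s)^+\leq\frac{Q^2+Q}{4s}\leq\frac{5Q}{32}.
\]
Permute each vector so that its marked requests come first. This does not change its rate. The $\ell$ broadcasts and the first $\min\{s,K\}$ caches determine the files of all marked requests, apart from at most $(J-s)^+$ requests in each vector. Comparing entropies and taking expectations,
\[
sM+\ell R_{avg}\geq\Big(1-\frac1e-\frac5{32}\Big)\ell Q.
\]
As $sM\leq9\ell Q/44$, we get $R_{avg}\geq Q/4$.
\end{IEEEproof}

For a demand vector $\bd$, let $Y_{\bd}$ consist of $X_{\bd}$ and all the demanded files. Its entropy is at most
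\[
y_{\bd}=R_{\bd}+N_e(\bd).
\]
By Lemma~\ref{lem:cut}(i),
\begin{equation}
\label{eq:y}
y_{\bd}\leq19R_{\bd}\qquad\text{if }M\leq3.
\end{equation}
If $\bd$ is mixed, Lemma~\ref{lem:basic}(ii) gives, for every $A\subseteq[K]$,
\begin{equation}
\label{eq:up}
H(Z_A)\leq H(Z_A,Y_{\bd})\leq y_{\bd}+|A|(M-1).
\end{equation}
Thus a single cheap mixed demand limits the joint entropy of the caches. This settles the regime below the threshold.

\begin{theorem}
\label{thm:below}
In a symmetric secretive scheme, every mixed $\bd$ satisfies
\[
y_{\bd}\geq(2-M)n\quad\text{and}\quad y_{\bd}\geq(2-M)\rho/32.
\]
\end{theorem}
\begin{IEEEproof}
The first bound follows from \eqref{eq:up} and Lemma~\ref{lem:basic}(iii) with $|A|=n$. It implies the second if $M\geq3/2$ or $K\leq2N$, because then $\rho\leq2n$.

Now let $M<3/2$ and $K>2N$. We bound $h_j$ by comparing groups of users, as in \cite[Sec.~IV]{FLK3}. For $1\leq j\leq K/2$, take a demand vector $\bd'$ in which the first $j$ users ask for $W_1$ and a set $B$ of $N-1$ further users asks for the remaining files. By Lemma~\ref{lem:basic}(ii),
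\begin{align*}
(N-1)h_{j+1}&\geq H(Z_B|Z_{[j]},X_{\bd'},W_1)\\
&\geq H(\bW_{[N]\setminus1}|Z_{[j]},X_{\bd'},W_1)\\
&\geq N-1-H(Z_{[j]}|X_{\bd'},W_1)\\
&\geq N-1-j(M-1).
\end{align*}
The resulting bound also holds for $j=0$, since $h_1\geq1$. Choose
\[
s=1+\Big\lfloor\min\Big\{\frac K2,\frac{N-1}{4(M-1)}\Big\}\Big\rfloor\geq\frac{\rho}{8}.
\]
Then $h_s\geq3/4$, so $H(Z_{[s]})\geq3s/4$. By \eqref{eq:up}, we have $y_{\bd}\geq s/4\geq\rho/32$.
\end{IEEEproof}

Theorem~\ref{thm:below} says nothing for $M\geq2$. The following theorem, the main result of this section, applies on both sides of the threshold and at the threshold itself.

\begin{theorem}
\label{thm:profile}
In a symmetric secretive scheme, let $\bd$ be mixed with profile $\bnu$, and let $\gamma=M-2+2y_{\bd}/n$. Then $\gamma>0$ and
\[
\sum_{i=2}^N\min\{\nu_i,1/\gamma\}\leq32\,y_{\bd}.
\]
\end{theorem}
\begin{IEEEproof}
We drop the subscript $\bd$ from $X$, $Y$ and $y$. Theorem~\ref{thm:below} gives $\gamma\geq y/n>0$. If $\gamma>1/12$, the sum is at most $12N_e(\bd)\leq12y$. So assume $\gamma\leq1/12$.

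For this proof, number the files so that $\nu_i$ users demand file $i$. Let $\bW_o$ and $\bW_e$ be the demanded files of odd and even index, so that $Y=(X,\bW_o,\bW_e)$. Put
\[
\tau=\Big\lfloor\frac1{2\gamma}\Big\rfloor-2,\qquad
b=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\sum_{i\text{ even}}\min\{\nu_i,\tau\}\Big\}.
\]
Then $\tau\geq1/(4\gamma)$ and $b\geq1$. We proceed in three stages.

\textit{Stage 1: There are $b$ users who together know little about the even files.}

At least half of the users demand odd files. Choose a set $A$ of $\lceil n/2\rceil$ of them. By Lemma~\ref{lem:basic}(iii), $H(Z_A|Y)\geq|A|-y$. Han's inequality \cite[Sec.~17.6]{CoT} states that the average of $H(Z_G|Y)$ over the $b$-subsets $G$ of $A$ is at least $bH(Z_A|Y)/|A|$. Hence some such $G$ satisfies
\[
H(Z_G|Y)\geq b(1-2y/n).
\]
The users of $G$ demand odd files, so Lemma~\ref{lem:basic}(ii) gives $H(Z_G|X,\bW_o)\leq b(M-1)$. The files are independent of each other and of $X$. Summing over the demanded even files, we therefore get
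\begin{align}
\sum_iI(W_i;Z_G,X)&\leq I(\bW_e;Z_G,X,\bW_o)\nonumber\\
&=H(Z_G|X,\bW_o)-H(Z_G|Y)\nonumber\\
&\leq b\gamma.\label{eq:little}
\end{align}

\textit{Stage 2: We have $b\leq4y$.}

Choose a set $B$ of $b$ users who demand even files, with at most $\tau$ users for each file. It is disjoint from $G$. Each $k\in B$ decodes $W_{d_k}$ from $(Z_k,X)$, so
\begin{align*}
H(Z_k|Z_G,Y)&\leq H(Z_k|Z_G,X,W_{d_k})\\
&=H(Z_k|Z_G,X)-H(W_{d_k}|Z_G,X)\\
&\leq h_{b+1}-1+I(W_{d_k};Z_G,X).
\end{align*}
Sum this over $B$. Each file occurs at most $\tau$ times, and $bh_{b+1}\leq H(Z_G)$. By \eqref{eq:little},
\[
H(Z_B|Z_G,Y)\leq H(Z_G)-b+\tau b\gamma.
\]
Since $2b\leq n$, Lemma~\ref{lem:basic}(iii) applies to $G\cup B$. Using \eqref{eq:up} twice,
\begin{align*}
2b&\leq H(Z_G,Y)+H(Z_B|Z_G,Y)\\
&\leq2\big(y+b(M-1)\big)-b+\tau b\gamma.
\end{align*}
We have $M-2\leq\gamma$ and $(\tau+2)\gamma\leq1/2$. Therefore
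\[
2y\geq b\big(1-2(M-2)-\tau\gamma\big)\geq b/2.
\]

\textit{Stage 3: Comparing $b$ with the profile.}

We have $3\leq y\leq\gamma n\leq n/12$. Thus $n\geq36$ and $b\leq4y\leq n/3<\lfloor n/2\rfloor$. So $b$ equals the second term in its definition. Since $\bnu$ is nonincreasing,
\[
4y\geq b\geq\frac12\sum_{i=2}^N\min\{\nu_i,\tau\}\geq\frac18\Gamma_{\bnu}(\gamma).
\]
This proves the theorem.
\end{IEEEproof}

It remains to average these bounds over the demands.

\begin{lemma}
\label{lem:avg}
In both models, $R_{avg}\geq10^{-4}\Psi$.
\end{lemma}
\begin{IEEEproof}
If $M\geq3$, take $\eta=0$ in \eqref{eq:psi}. Since $1/(M-2)\leq3/M$, Lemma~\ref{lem:cut}(ii) gives $\Psi\leq145R_{avg}$.

For $M<3$, let $\bar y=\E y_{\bd}\geq2$. By \eqref{eq:y}, and because $19\cdot523<10^4$, it suffices to prove that $\Psi\leq523\bar y$.

\textit{Case 1: $M\leq3/2$.} Theorem~\ref{thm:below} gives $\beta\rho\leq64\bar y$. Take $\eta=1$, and note that $\Gamma_{\ba}(M-1)\leq\min\{\lambda,\rho\}$. If $\lambda\geq2$, then $\beta\geq1/2$: this is trivial in model (T), and in model (P) we have $1-\beta\leq p_1^{K-1}\leq e^{-\lambda/2}$. Hence $\min\{\lambda,\rho\}\leq2+2\beta\rho$, and $\Psi\leq3+3\beta\rho\leq195\bar y$.

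\textit{Case 2: $3/2<M<3$.} Take $\eta=(2-M)^++4\bar y/n$, and let $\sigma=M-2+\eta>0$. Here $\rho\leq2n$, and Theorem~\ref{thm:below} gives $\beta(2-M)^+n\leq\bar y$. So $\eta\beta\rho\leq10\bar y$. It remains to show that $v=\Gamma_{\ba}(\sigma)$ is at most $512\bar y$.

With probability at least $1/2$ we have $y_{\bd}\leq2\bar y$. For every such $\bd$,
\begin{equation}
\label{eq:half}
\Gamma_{\bnu(\bd)}(\sigma)\leq64\bar y.
\end{equation}
For mixed $\bd$ this follows from Theorem~\ref{thm:profile}, as $\gamma\leq\sigma$. For other $\bd$ the left side is zero. This finishes model (T), where $\bnu(\bd)=\ba$.

In model (P), let $\xi_i$ be the number of requests for file $i$. For real $\tau\geq1$ we have
\begin{equation}
\label{eq:bin}
\E\min\{\xi_i,\tau\}\geq\tfrac12\min\{a_i,\tau\}.
\end{equation}
Indeed, by monotonicity we may assume $a_i\leq\tau$, and then $\E(\xi_i-\tau)^+\leq(a_i^2+a_i)/(4\tau)\leq a_i/2$. If $\sigma\geq1$, then \eqref{eq:bin} with $\tau=1$ gives $v\leq2\E N_e(\bd)\leq2\bar y$.

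Otherwise set $\tau=1/\sigma$. Let $V_o$ and $V_e$ be the sums of $\min\{\xi_i,\tau\}$ over all odd $i$ and all even $i$ in $[N]$, and let $V$ be either of them. Since $\ba$ is nonincreasing, \eqref{eq:bin} gives $\E V\geq v/4$. Let $V^{(k)}$ be the value of $V$ when the request of user $k$ is deleted. Then $0\leq V-V^{(k)}\leq1$, and the concavity of $x\mapsto\min\{x,\tau\}$ gives $\sum_k(V-V^{(k)})\leq V$. By the Efron--Stein inequality \cite[Ch.~3]{BLM},
\[
\operatorname{Var}V\leq\sum_k\E\big(V-V^{(k)}\big)^2\leq\E V.
\]
Suppose $v>512\bar y$. Chebyshev's inequality gives $\Pr[V\leq v/8]\leq16/v<1/4$. So with probability more than $1/2$, both $V_o$ and $V_e$ exceed $64\bar y$. The sum $\Gamma_{\bnu(\bd)}(\sigma)$ omits only one file, so it is at least $\min\{V_o,V_e\}$. This contradicts \eqref{eq:half}.
\end{IEEEproof}

\section{A Secretive Coded Caching Scheme Matching the Lower Bound}
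\label{sec4}
We describe two schemes in which every user has two kinds of key. In both, user $k$ stores an independent uniform private key $P_k$ of $F$ bits. To serve user $k$ \emph{privately} means to send $W_{d_k}+P_k$. For every other user, this transmission is uniform and independent of the files and of the rest of its observation.

The first scheme, $SCC_{popular}$, has a parameter $\sigma>0$. Let $m$ be the number of files with $a_i>1/\sigma$, or let $m=1$ if there are none. The server draws a uniform dummy file $W_0$. It applies the placement of Lemma~\ref{lem:rpkp} to the library $W_0,W_1,\dots,W_m$. Delivery is as follows.
\begin{itemize}
\item Run the delivery of Lemma~\ref{lem:rpkp}, treating each user with $d_k>m$ as demanding $W_0$.
\item Serve each user with $d_k>m$ privately.
\end{itemize}

\begin{lemma}
\label{lem:pop}
The scheme $SCC_{popular}$ is secretive and has cache size $2+\sigma$. In both models its average rate is at most $1+2/\sigma+\Gamma_{\ba}(\sigma)$.
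\end{lemma}
\begin{IEEEproof}
Every user decodes its file in one of the two steps. By Lemma~\ref{lem:rpkp}, the placement and the first step reveal nothing to a user about the files among $W_1,\dots,W_m$ that it did not demand. They do not involve the other files. The second step gives a user at most its own file. So \eqref{eq:sec} holds. The average rate is at most $1+(m+1)/\sigma+\sum_{i>m}a_i$, which equals the stated bound.
\end{IEEEproof}

When only one file is popular and $\sigma$ is small, the term $2/\sigma$ is too large. The second scheme, $SCC_{revoke}$, covers this case by the method of \cite{NaP}. Fix an integer $c\geq1$ and distinct points $x_0,x_1,\dots,x_{K+c}$ in the field with $2^F$ elements. The server draws a uniform polynomial $f$ of degree at most $c$. User $k$ stores $f(x_k)$ and $P_k$. Let $D=\{k:d_k\neq1\}$.
\begin{itemize}
\item If $|D|\leq c$, send $f(x_k)$ for $k\in D$, send $f(x_{K+j})$ for $1\leq j\leq c-|D|$, and send $W_1+f(x_0)$. Serve the users of $D$ privately.
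\item If $|D|>c$, serve all users privately.
\end{itemize}

\begin{lemma}
\label{lem:rev}
The scheme $SCC_{revoke}$ is secretive and has cache size $2$. For a suitable $c$, its average rate is at most $1+2\lambda$ in model (T), and at most $3+9\lambda+\ln K$ in model (P).
\end{lemma}
\begin{IEEEproof}
Only the case $|D|\leq c$ needs checking. A user outside $D$ knows $c+1$ values of $f$ and recovers $W_1$. The other files appear only in private transmissions. A user in $D$ knows only $c$ values of $f$, and $f(x_0)$ is uniform given these. So it learns nothing about $W_1$, and \eqref{eq:sec} holds. The rate in this case is $c+1+|D|$.

In model (T), take $c=\lambda$. In model (P), take $c=\lceil e^2\lambda+\ln K\rceil$. The number $|D|$ is binomial with mean $\lambda$, so
\[
\Pr[|D|>c]\leq(e\lambda/c)^c\leq e^{-c}\leq1/K.
\]
The average rate is thus at most $c+2+\lambda\leq3+9\lambda+\ln K$.
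\end{IEEEproof}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Let $N,K\geq2$ and $M\geq1$. In both models (P) and (T),
\[
10^{-4}\,\Psi\leq R^*\leq10\,\Psi+\Delta.
\]
Here $\Delta=\ln K$ if the model is (P), $|M-2|<1/2$ and $K(1-p_1)<\ln K$. In all other cases $\Delta=0$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:avg}. For the upper bound, fix a rational $\eta\geq(2-M)^+$, and put
\[
\sigma=M-2+\eta,\qquad\Phi=1+\eta\beta\rho+\Gamma_{\ba}(\sigma).
\]
Since $\Phi$ is continuous in $\eta$, it suffices to achieve $10\Phi+\Delta$. Whenever we apply Lemma~\ref{lem:rpkp} to the whole library, demands that are not mixed are served in the clear.

If $\eta\geq1/2$, Lemma~\ref{lem:rpkp} with cache size $M$ gives average rate at most $1+\beta\rho\leq2\Phi$.

If $\eta<1/2$ and $M\geq3$, use Lemma~\ref{lem:pop} with parameter $M-2$. As $\sigma\leq\frac32(M-2)$, the average rate is at most $3+\frac32\Gamma_{\ba}(\sigma)\leq3\Phi$.

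In the remaining case $\eta<1/2$ and $3/2<M<3$, so $n\leq2\rho$. On a fraction $2\eta$ of every file, use Lemma~\ref{lem:rpkp} with cache size $3/2$. Its average rate is at most $1+2n\beta\leq1+4\beta\rho$. On the rest of every file, use a scheme with cache size at most $2+\sigma$, chosen as follows.
\begin{itemize}
\item If $\sigma\geq1/2$ or $a_2\geq1/\sigma$, use $SCC_{popular}$. Then $2/\sigma\leq4+2\Gamma_{\ba}(\sigma)$, so its average rate is at most $5+3\Gamma_{\ba}(\sigma)$.
\item Otherwise $M<5/2$ and $\Gamma_{\ba}(\sigma)=\lambda$. Use $SCC_{revoke}$. By Lemma~\ref{lem:rev}, its average rate is at most $3+10\lambda+\Delta$.
\end{itemize}
The total cache size is at most
\[
3\eta+(1-2\eta)(2+\sigma)\leq2-\eta+\sigma=M.
\]
The total average rate is at most $5+8\eta\beta\rho+10\Gamma_{\ba}(\sigma)+\Delta$, which is at most $10\Phi+\Delta$.
\end{IEEEproof}

We have not optimized the constants, and we do not determine the exact order of $R^*$ in the case $\Delta\neq0$. For a large library with many common demands, the bounds give the exact coefficient of $K$.

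\begin{corollary}
\label{cor:exact}
Fix $M\geq1$. In either model, let $K\to\infty$ with $N\geq K$ and $\E N_e(\bd)=o(K)$. Then
\[
R^*=(2-M)^+\beta K+o(K).
\]
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:below} gives $R^*\geq(2-M)^+\beta K-\E N_e(\bd)$. Serving all users privately when $\bd$ is mixed needs cache size $1$ and has average rate at most $1+\beta K$. This proves the case $M=1$.

For $M>1$, fix a small $\sigma>0$ and a rational $\theta<1$ with $\sigma\leq\theta-(2-M)^+\leq2\sigma$. Use the private scheme on a fraction $\theta$ of every file and $SCC_{popular}$ on the rest. The cache size is at most $2-\theta+\sigma\leq M$. We have $\Gamma_{\ba}(\sigma)\leq\sigma^{-1}\sum_i\min\{a_i,1\}$. The last sum equals $N_e(\bd)$ in model (T), and is at most $2\E N_e(\bd)$ in model (P) by \eqref{eq:bin}. So the average rate is at most $\theta\beta K+o(K)$. Now let $\sigma\to0$.
\end{IEEEproof}

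\begin{remark}
For the uniform demands considered in \cite{HCK}, we have $\beta\geq1/2$ and $\Gamma_{\ba}(M-1)\geq\rho/2$. Treating $\eta\leq1$ and $\eta\geq1$ separately gives $\Psi\geq1+\rho/2$. Thus, for uniform demands and all parameters, no secretive scheme improves on the average rate of \cite{RPKP} by more than an absolute constant factor.
\end{remark}

\begin{remark}
Let $R_0$ be the optimal average rate without secrecy. The proof of Lemma~\ref{lem:cut} gives $\sum_i\min\{a_i,1/M\}\leq48(1+R_0)$. For $M>2$, Lemma~\ref{lem:pop} with $\sigma=M-2$ then yields
\[
R^*\leq\frac{M}{M-2}\,(49+48R_0).
\]
The next example shows that $R^*/(1+R_0)$ is unbounded for every fixed $M\leq2$.
\end{remark}

\begin{example}
Let $p_i$ be proportional to $i^{-\alpha}$ for a fixed $\alpha>1$, and let $N\geq K\to\infty$ with $M$ fixed. Then $\beta\to1$, $\rho=\Theta(K)$, $\lambda=\Theta(K)$ and $\Delta=0$. Also $R_0\leq\E N_e(\bd)=\Theta(K^{1/\alpha})$. For bounded $\sigma$, splitting the sum at $i=(K\sigma)^{1/\alpha}$ gives
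\[
\Gamma_{\ba}(\sigma)=\Theta\big(\min\{K,\;K^{1/\alpha}\sigma^{1/\alpha-1}\}\big).
\]
At $M=2$ we have $\sigma=\eta$, and the last two terms of \eqref{eq:psi} balance at $\eta=K^{-(\alpha-1)/(2\alpha-1)}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:exact} give
\[
R^*=\begin{cases}
(2-M)K+o(K),&1\leq M<2,\\
\Theta\big(K^{\alpha/(2\alpha-1)}\big),&M=2,\\
\Theta\big(K^{1/\alpha}\big),&M>2.
\end{cases}
\]
For $\alpha=2$ the three orders are $K$, $K^{2/3}$ and $K^{1/2}$.

Similarly, consider model (T) with $N\geq K$, $M=2$, and $m\geq2$ files demanded by $K/m$ users each. The expression in \eqref{eq:psi} is $1+\eta K+(m-1)\min\{K/m,1/\eta\}$, so $R^*=\Theta(\sqrt{mK})$.
\end{example}

\begin{thebibliography}{99}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
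\bibitem{NiM} U. Niesen and M. A. Maddah-Ali, ``Coded caching with nonuniform demands,'' arXiv:1308.0178.
\bibitem{JTLC} M. Ji, A. M. Tulino, J. Llorca and G. Caire, ``Order-optimal rate of caching and coded multicasting with random demands,'' arXiv:1502.03124.
\bibitem{ZLW} J. Zhang, X. Lin and X. Wang, ``Coded caching under arbitrary popularity distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018.
\bibitem{RPKP} V. Ravindrakumar, P. Panda, N. Karamchandani and V. Prabhakaran, ``Private coded caching,'' arXiv:1605.01348.
\bibitem{FLK1} H. Fang, N. Liu and W. Kang, ``Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate,'' arXiv:2504.19601.
\bibitem{FLK2} H. Fang, N. Liu and W. Kang, ``The exact memory-rate tradeoff for three-user secure coded caching,'' arXiv:2611.06311.
\bibitem{FLK3} H. Fang, N. Liu and W. Kang, ``Order-optimal coded caching with file and demand privacy,'' arXiv:2610.06998.
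\bibitem{HCK} Hari Hara Suthan C, I. Chugh and P. Krishnan, ``An improved secretive coded caching scheme exploiting common demands,'' arXiv:1705.08092.
\bibitem{NaP} M. Naor and B. Pinkas, ``Efficient trace and revoke schemes,'' in \emph{Proc. Financial Cryptography}, 2000.
\bibitem{CoT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
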